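# How Many Batches Does an Optimal Bandit Strategy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

ADA-UCB is minimax optimal, asymptotically optimal and sub-UCB for Gaussian bandits, but it revises its choice after each of the $n$ rounds. We give a strategy with the same three properties and, up to a universal factor, the same finite-time bound. It uses at most $(2+o(1))\log n/\log\log n$ batches, whatever the number of arms $k$. For $k=n^{o(1)}$, a lower bound for all sub-UCB strategies shows that its number of batches is optimal, including the leading constant. That constant is 1 for fixed $k$ and rises to 2 when $\log k$ reaches $\sqrt{\log n}$.

**Keywords** Stochastic bandits, batched feedback, regret minimisation.

## 1. Introduction

Consider $k\ge2$ arms with unknown means $\mu\in\mathbb R^k$ and a known horizon $n\ge k$. In round $t$ a player chooses an arm $A_t$ and earns $\mu_{A_t}$ plus independent standard Gaussian noise. With $\Delta_i=\max_j\mu_j-\mu_i$, the regret is $\mathcal R_n(\mu)=\mathbb E[\sum_{t=1}^n\Delta_{A_t}]$.

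**Three criteria** A strategy is *minimax optimal* if $\mathcal R_n(\mu)\le C\sqrt{kn}$ whenever all gaps are at most one. It is *asymptotically optimal* if $\mathcal R_n(\mu)/\log n\to\sum_{i:\Delta_i>0}2/\Delta_i$ for every $\mu$, which is the constant of Lai and Robbins (1985). It is *sub-UCB* if, for universal constants $C_1,C_2$,

$$\mathcal R_n(\mu)\le C_1\sum_{i=1}^k\Delta_i+C_2\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}.\tag{1}$$

Lattimore (2018, Theorem 1) proved that ADA-UCB meets all three criteria. With the means in decreasing order, he also bounded its regret by a universal multiple of

$$\Psi^*(\mu)=\min_{j\in[k]}\left\{n\bar\Delta_j+\sum_{i>j}\left(\Delta_i+\frac1{\Delta_i}\overline{\log}\frac{n\Delta_i^2}{k_i}\right)\right\}.$$

Here $\bar\Delta_j=\frac1j\sum_{i\le j}\Delta_i$, $k_i=\sum_j\min\{1,\Delta_i/\Delta_j\}$ and $\overline{\log}(x)=\log((x+e)\log^{1/2}(x+e))$. A summand with $\Delta_i=0$ is infinite.

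**Batches** A strategy uses $M$ batches if there are times $0=t_0<t_1<\dots<t_M=n$ such that $t_r$ and all arms played in $(t_{r-1},t_r]$ are chosen at time $t_{r-1}$. These choices may depend on earlier rewards and on a random seed.

For two arms, Perchet et al. (2016) obtained logarithmic regret with $O(\log n)$ batches. For $k$ arms, Gao et al. (2019) and Esfandiari et al. (2021) proved gap-dependent bounds in which $n^{1/M}$ multiplies the logarithmic factors. These need $M=\Omega(\log n)$ to give Eq. (1). The lower bounds of Perchet et al. and Gao et al. have the smaller order $\log n/\log\log n$. To our knowledge, no earlier strategy is known to be sub-UCB with $o(\log n)$ batches, even for two arms.

**Contributions** Let

$$Q=\max\left\{\sqrt{\log n},\ \frac{\log n}{\log k}\right\}.$$

(a) A strategy called TRIAGE has every guarantee in Lattimore's theorem and uses at most $(1+o(1))\log n/\log Q$ batches, uniformly in $k$.

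(b) Every sub-UCB strategy needs $(\log(n/k)-o(\log n))/\log Q$ batches on some instance, even with adaptive and randomised batch sizes.

For $k=n^{o(1)}$, the optimal number of batches is therefore

$$(1+o(1))\,\frac{\log n}{\max\{\frac12\log\log n,\ \log\log n-\log\log k\}}.$$

**Notation** Let $[k]=\{1,\dots,k\}$, $\log_+x=\max\{0,\log x\}$ and $\lambda=\log\log n$. The analysis of the strategy assumes $\mu_1\ge\dots\ge\mu_k$, an order the strategy does not know. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2. The strategy

Every sample mean below uses only the fresh plays made for that purpose.

The strategy calls a *tournament*. Its inputs are a set $\mathcal P$ of $m\ge1$ arms, an integer $s\ge1$ and a number $w\ge16$. Let

$$v_1=w,\qquad v_{j+1}=e^{v_j/2},\qquad J=\min\{j:v_j\ge\log m\},\qquad\mathcal B_1=\mathcal P.$$

In *heat* $j=1,\dots,J$, each arm of $\mathcal B_j$ is played $n_j=\lceil4^{j-1}sv_j/w\rceil$ times. The $\lceil|\mathcal B_j|e^{-v_j}\rceil$ arms with the largest sample means form $\mathcal B_{j+1}$. The single arm in $\mathcal B_{J+1}$ is the *champion*.

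TRIAGE maintains a set $\mathcal A_r$ of *active* arms and a *pool* $\mathcal P_r\subseteq\mathcal A_r$. Initially $\mathcal A_1=\mathcal P_1=[k]$, $s_1=1$ and $H_0=0$. Stage $r$ sets

$$H_r=\max\{2H_{r-1},|\mathcal P_r|s_r\},\qquad\Lambda_r=16+\log_+(n/H_r),$$

$$w_r=12\log\Lambda_r+\log(k)\,\mathbb 1\{\log k\le\sqrt{\Lambda_r}\},\qquad\varepsilon_r=6\sqrt{w_r/s_r},$$

and proceeds as follows.

1. Run the tournament on $(\mathcal P_r,s_r,w_r)$. Let $c_r$ be the champion, $b_r$ its mean in the last heat, and $y_i$ the mean of arm $i$ in the first heat. If $H_r\ge n$, play $c_r$ in all remaining rounds.

2. For $i\in\mathcal P_r\setminus\{c_r\}$ let $g_i=b_r-y_i-4\varepsilon_r$. Those with $g_i\ge\varepsilon_r$ form the set $\mathcal S_r$ of *suspects*. Put $g_{c_r}=\varepsilon_r$.

3. Test each $i\in\mathcal S_r\cup\{c_r\}$ by playing it
$$N_i=\left\lceil2(\sqrt{\Lambda_r}+\sqrt{w_r})^2/g_i^2\right\rceil$$
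times, with mean $z_i$. Form $\mathcal A_{r+1}$ from $\mathcal A_r$ by eliminating each suspect with $z_i+\sqrt{2\Lambda_r/N_i}\le z_{c_r}-\varepsilon_r$.

4. Set $\mathcal P_{r+1}=\mathcal A_r\setminus\mathcal S_r$ and $s_{r+1}=q_rs_r$, where $q_r=\max\{16,\lfloor\Lambda_r/w_r\rfloor\}$.

A suspect that survives its test thus misses one tournament and then returns. The pool is never empty, since $c_r\in\mathcal P_{r+1}$. The strategy makes the first $n$ plays of this process. In the analysis we let the process continue to its last stage $\tau=\min\{r:H_r\ge n\}$.

**Relation to other algorithms** The confidence level $n/H_r$ follows the idea of Lai (1987) and Lattimore (2018) of dividing the horizon by a measure of past sampling. The tournament is a variant of the aggressive elimination of Agarwal et al. (2017), a relative of median elimination (Even-Dar et al., 2006). Eliminating arms against an approximately best arm comes from Karnin et al. (2013). Sizing a test from a pilot sample goes back to Stein (1945). Jin et al. (2021) and Ren et al. (2024) obtain asymptotic optimality with few batches on fixed instances. The difficulty here is to cover all instances at a given horizon.

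**Computation** Each heat is one batch. Neither $\mathcal P_{r+1}$ nor $s_{r+1}$ depends on the tests of stage $r$, so these tests share a batch with the first heat of stage $r+1$. If stage $r$ has $J_r$ heats, then

$$M\le1+\sum_{r\le\tau}J_r.\tag{2}$$

Between batches, the main computation is to sort at most $k$ sample means.

**Regret bound** The main result is the following.

**Theorem 1** *For all $n\ge k\ge2$ and $\mu\in\mathbb R^k$, TRIAGE satisfies $\mathcal R_n(\mu)\le C\Psi^*(\mu)$. In addition:*

*(a) It is minimax optimal.*

*(b) It is sub-UCB.*

*(c) It is asymptotically optimal.*

*(d) For all $n$ above a universal constant, it surely uses at most $\left(1+\frac{C\log\lambda}{\lambda}\right)\frac{\log n}{\log Q}$ batches.*

**Intuition for bound and strategy** Eliminating an arm with gap $\Delta$ takes about $\log(n)/\Delta^2$ plays, but estimating its gap roughly takes only $1/\Delta^2$. Pilot samples may therefore grow by a factor of almost $\log n$, provided that the expensive test is sized from the estimated gap.

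With many arms, the estimate needs a good reference arm. Finding one in a single heat costs a factor $\log k$, which limits growth to about $\log n/\log k$ per batch. Two heats nearly remove this factor and allow growth of about $\sqrt{\log n}$ per batch. The quantity $Q$ is the better of the two rates.

## 3. Asymptotic analysis

This section proves parts (d) and (c), using finite-time lemmas that are reused in §4. The first two lemmas are proved in the appendices.

**Lemma 2** *Let $\hat c$ be the champion of a tournament, $b$ its last mean, $\delta=\max_{i\in\mathcal P}\mu_i-\mu_{\hat c}$ and $\varepsilon=6\sqrt{w/s}$.*

*(i) Heats $2,\dots,J$ use at most $ms$ plays in total.*

*(ii) For nondecreasing $f$ and $j\le J+1$, the expected average of $f(\Delta_i)$ over $\mathcal B_j$ is at most its average over $\mathcal P$.*

*(iii) $\mathbb P(\delta>x\varepsilon)\le2e^{-wx^2}$ for $x\ge1$.*

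*(iv) $\mathbb P(|b-\mu_{\hat c}|>\varepsilon)\le2e^{-w}m^{-2}$.*

**Lemma 3** *The following hold surely.*

*(i) $\Lambda_r$ and $w_r$ are nonincreasing, $\varepsilon_{r+1}\le\varepsilon_r/4$, $w_r\le3\Lambda_r$, $q_r\le\Lambda_r$ and $q_rw_r\le48\Lambda_r$.*

*(ii) $\sum_{r<\tau}\Lambda_r^{-2}\le1$.*

*(iii) $\sum_{r\le\tau}H_r\le514n$ and $\sum_{r\le\tau}H_r\Lambda_r\le Cn$. If $\tau>1$, then $H_{\tau-1}\ge cn$.*

**Proof** [of Theorem 1(d)] Call a stage *late* if $\Lambda_r<\log(n)/\lambda^3$. For large $n$ this includes stage $\tau$. Since $H_r$ at least doubles, there are $O(\log(n)/\lambda^3)$ late stages. Each has $O(\lambda)$ heats because $v_{j+1}\ge8v_j$. They contribute $O(\log(n)/\lambda^2)$ batches.

Consider any other stage. If $\log k\le\sqrt{\Lambda_r}$, then $J_r=1$ and $q_r\ge\Lambda_r/(C\lambda\log k)$. Otherwise $v_2=\Lambda_r^6\ge\log n$, so $J_r\le2$, and $q_r\ge\Lambda_r/(C\lambda)$. In both cases

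$$q_r^{1/J_r}\ge\frac{\max\{\sqrt{\Lambda_r},\Lambda_r/\log k\}}{C\lambda}\ge\frac Q{C\lambda^4}.$$

As $\prod_{r<\tau}q_r=s_\tau\le514n$, these stages have at most $\log(514n)/\log(Q/(C\lambda^4))$ heats in total. The claim follows from Eq. (2) and $\lambda/2\le\log Q\le\lambda+1$. ∎

For the regret analysis, reveal the tests of each stage before the next tournament. This does not change the joint law. Let $\mathcal F_r$ be generated by stages $1,\dots,r$. The active set, pool and parameters of stage $r$, and the events $\{r\le\tau\}$ and $\{r<\tau\}$, are $\mathcal F_{r-1}$-measurable. Sums over $r$ run to $\tau$ unless stated otherwise.

Let $a_r=\min\mathcal A_r$ be the best active arm, and define

$$D_r=\Delta_{a_r},\qquad D=D_\tau,\qquad\Delta_{i,r}=\Delta_i\mathbb 1\{\Delta_i>2D_r\},\qquad\delta_r=\max_{i\in\mathcal P_r}\mu_i-\mu_{c_r}.$$

Then $\Delta_i\le2D+\Delta_{i,r}$. Let $U_{i,r}$ count the plays of arm $i$ in the first heat and the test of stage $r$. It vanishes outside $\mathcal P_r$. Since $1\le s_r=36w_r/\varepsilon_r^2$ and every tested arm has $g_i\ge\varepsilon_r$,

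$$U_{i,r}\le C\Lambda_r/\varepsilon_r^2\le C\Lambda_rs_r.\tag{3}$$

The regret is controlled by

$$V=\sum_{r,i}\Delta_{i,r}U_{i,r},\qquad Y=\sum_rs_r\sum_{i\in\mathcal P_r}\Delta_{i,r}\le V,\qquad Z=\sum_rH_r\delta_r.$$

**Lemma 4** *We have $n\mathbb E[D]\le2e^{-16}\mathbb E[Z]$ and $\mathcal R_n(\mu)\le\mathbb E[V]+\mathbb E[Y]+C\mathbb E[Z]$.*

**Proof** For $r<\tau$, we have $D_{r+1}>D_r$ only if $a_r$ is eliminated. In that case $a_r\in\mathcal P_r$ and the champion stays active, so $D_{r+1}-D_r\le\delta_r$. Since $\mu_{c_r}\le\mu_{a_r}$, this elimination requires

$$z_{c_r}>\mu_{c_r}+\varepsilon_r\qquad\text{or}\qquad z_{a_r}+\sqrt{2\Lambda_r/N_{a_r}}\le\mu_{a_r}.$$

Given the past and the tournament, this has probability at most $2e^{-\Lambda_r}=2e^{-16}H_r/n$. Summing over $r$ proves the first claim.

Bound the cost of each play before the final commitment by $2D+\Delta_{i,r}$. The first terms total at most $2nD$. The second terms total at most $V$ over first heats and tests. Over later heats their expected total is at most $\mathbb E[Y]$, by Lemma 2(i) and (ii).

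For the commitment, we claim $\Delta_{c_\tau}\le D+\delta_{\tau-1}+\delta_\tau$, where $\delta_0=0$. This is clear if $a_\tau\in\mathcal P_\tau$. Otherwise $a_\tau\in\mathcal S_{\tau-1}\subseteq\mathcal P_{\tau-1}$, so the arm $c_{\tau-1}\in\mathcal P_\tau$ has gap at most $D+\delta_{\tau-1}$, and the claim follows. Lemma 3(iii) now gives $n\Delta_{c_\tau}\le nD+CZ$. ∎

Next we show that the pool stays large while many gaps are below the current resolution. Let $G_i$ be the event that $|\mathcal P_r|\ge i/2$ for every $r\le\tau$ such that $r=1$ or $\varepsilon_{r-1}\ge\Delta_i$.

**Lemma 5** *For every $i\in[k]$, $\mathbb P(G_i^c)\le C/i^2$.*

**Proof** Let $K$ count the pairs $(j,r)$ with $r<\tau$, $j\in\mathcal P_r\cap[i]$ and $y_j<\mu_j-\varepsilon_r$ in stage $r$. Given $\mathcal F_{r-1}$, these events are independent over $j$, each with probability at most $e^{-w_r}$. Lemma 3(ii) gives $\sum_{r<\tau}e^{-w_r}\le16^{-10}$. Hence

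$$\mathbb E[e^K]\le\exp\left((e-1)16^{-10}i\right)\le e^{i/4},$$

and $\mathbb P(K>i/2)\le e^{-i/4}$. By Lemma 2(iv), the probability that some $r<\tau$ has both $|\mathcal P_r|\ge i/2$ and $b_r>\mu_1+\varepsilon_r$ is at most $i^{-2}$.

Outside these two events, we verify $G_i$ by induction. Clearly $|\mathcal P_1|\ge i$. Suppose that $\varepsilon_{r-1}\ge\Delta_i$ and all earlier pools have size at least $i/2$. An arm $j\le i$ outside $\mathcal P_r$ was a suspect in some stage $u<r$. In that stage

$$y_j\le b_u-5\varepsilon_u\le\mu_1-4\varepsilon_u<\mu_j-\varepsilon_u.$$

The arm therefore contributes to $K$, and $|\mathcal P_r|\ge i-K\ge i/2$. ∎

For a suboptimal arm define

$$\psi_i=\Delta_i+\frac{1+\log_+(n\Delta_i^2/i)}{\Delta_i},\qquad W_i=\sum_r\Delta_{i,r}U_{i,r}+\sum_{r:\varepsilon_r>\Delta_i}s_r\varepsilon_r.$$

The second sum in $W_i$ is needed in §4.

**Lemma 6** *If $\Delta_i>0$, then $\mathbb E[W_i^2]\le C\psi_i^2$.*

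**Proof** Write $\Delta=\Delta_i$ and $\Gamma=17+\log_+(n\Delta^2/i)+\log(i)\mathbb 1\{G_i^c\}$. By Lemma 5,

$$\mathbb E[(\Delta+\Gamma/\Delta)^4]\le C\psi_i^4.\tag{4}$$

*The confidence level.* Given $r$, let $u$ be the first stage up to $r$ with $\varepsilon_u<\Delta$, or $u=r$ if there is none. Then $H_r\ge|\mathcal P_u|s_u\ge|\mathcal P_u|/\max\{\varepsilon_r,\Delta\}^2$. We have $|\mathcal P_u|\ge i/2$ on $G_i$ and $|\mathcal P_u|\ge1$ always. Thus

$$\Lambda_r\le\Gamma+2\log_+(\varepsilon_r/\Delta).\tag{5}$$

*Coarse stages.* By Eq. (3) and $s_r\varepsilon_r=36w_r/\varepsilon_r$, a stage with $\varepsilon_r>\Delta/20$ contributes at most $C\Lambda_r/\varepsilon_r$ to $W_i$. By Eq. (5) and the geometric decay of $\varepsilon_r$, these contributions total at most $C\Gamma/\Delta$.

Suppose that some stage has $\varepsilon_r\le\Delta/20$, and let $\sigma$ be the first. Either $s_\sigma=1$, or

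$$s_\sigma=\frac{36q_{\sigma-1}w_{\sigma-1}}{\varepsilon_{\sigma-1}^2}\le\frac{C\Lambda_{\sigma-1}}{\varepsilon_{\sigma-1}^2}.$$

In both cases Eq. (5) gives $s_\sigma\le C\beta$, where $\beta=1+\Gamma/\Delta^2$.

*Clean stages.* Call a stage $r<\tau$ *clean* if all of the following hold:

- $\delta_r\le\varepsilon_r$;
- $b_r$ and $z_{c_r}$ are within $\varepsilon_r$ of $\mu_{c_r}$;
- $|y_j-\mu_j|\le\varepsilon_r$ for $j\in\{i,a_r\}\cap\mathcal P_r$;
- $z_i\le\mu_i+\sqrt{2w_r/N_i}$ if $i\in\mathcal S_r$.

By Lemma 2 and Gaussian tail bounds, a stage is unclean with conditional probability at most $11e^{-w_r}\le11\Lambda_r^{-12}$. Let $\Pi$ be the product of $\Lambda_r^2$ over all unclean stages $r<\tau$. The factor of $\Pi^4$ from stage $r$ has conditional mean at most $\exp(11\Lambda_r^{-4})$. Dividing by these predictable bounds gives a supermartingale, so Lemma 3(ii) yields

$$\mathbb E[\Pi^4]\le e^{11}.\tag{6}$$

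In a clean stage $a_r$ is not a suspect, since $b_r-y_{a_r}\le2\varepsilon_r$ if it is in the pool. If $i$ is a suspect in a clean stage, then it is eliminated, because

$$z_i+\sqrt{2\Lambda_r/N_i}\le\mu_i+g_i\le\mu_{c_r}-2\varepsilon_r\le z_{c_r}-\varepsilon_r.$$

Consequently, if stage $r-1$ is clean and $i\in\mathcal A_r$, then both $i$ and $a_r$ belong to $\mathcal P_r$. This also holds for $r=1$, so we declare stage 0 clean.

Now suppose that $\sigma\le r<\tau$, $i\in\mathcal A_r$, $\Delta>2D_r$, and stages $r-1$ and $r$ are clean. Then $\mu_{c_r}-\mu_i\ge\Delta/2-\varepsilon_r>0$ and

$$g_i\ge\Delta/2-7\varepsilon_r\ge3\Delta/20\ge\varepsilon_r.$$

Arm $i$ is therefore a suspect, has $N_i\le C\beta$, and is eliminated.

*Fine stages.* Let $\rho$ be the last stage with $i\in\mathcal A_\rho$ and $\Delta>2D_\rho$. Both conditions also hold at all earlier stages. If $\rho<\sigma$, nothing remains to be counted. Otherwise, for each $\sigma\le r<\rho$, one of the stages $r-1,r$ is unclean. Each unclean stage accounts for at most two values of $r$, and $\Lambda_r$ is nonincreasing. Hence $\prod_{\sigma\le r<\rho}\Lambda_r\le\Pi$. Using $16\le q_r\le\Lambda_r$ and Eq. (3),

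$$s_\rho\le C\beta\Pi,\qquad\sum_{r=\sigma}^{\rho-1}U_{i,r}\le C\beta\sum_{r=\sigma}^{\rho-1}\prod_{u=\sigma}^r\Lambda_u\le C\beta\Pi.$$

It remains to count stage $\rho$. If $\rho=\tau$, then $U_{i,\rho}\le s_\rho$. If stages $\rho-1$ and $\rho$ are clean, then $U_{i,\rho}\le s_\rho+C\beta$. Otherwise the product bound extends to include $\Lambda_\rho$, and $U_{i,\rho}\le C\beta\Pi$.

In all cases $W_i\le C(\Delta+\Gamma/\Delta)\Pi$. Apply Cauchy–Schwarz with Eqs. (4) and (6). ∎

**Proof** [of Theorem 1(c)] Fix $\mu$ with a suboptimal arm and let $n\to\infty$. For $r=1,2$ we have $\Lambda_r\sim\log n$, $w_r\sim12\lambda$ and eventually $J_r=1$. Moreover $\varepsilon_1\to\infty$, $s_2\sim\log(n)/(12\lambda)$ and $\varepsilon_2\to0$.

Stage 1 uses $o(\log n)$ plays by Eq. (3), and with probability tending to one it has no suspects. With probability tending to one, stage 2 then has an optimal champion and is clean for every suboptimal arm. Each such arm has $g_i\to\Delta_i$ in probability, so it is eliminated, and $N_i/\log n\to2/\Delta_i^2$. Thus, in probability,

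$$\frac V{\log n}\to\sum_{i:\Delta_i>0}\frac2{\Delta_i},\qquad\frac Y{\log n}\to0.$$

Both ratios are bounded in $L^2$ by Lemma 6, so their expectations converge too.

Let $\gamma$ be the smallest positive difference between two means. Then $\delta_r\le\delta_r^4/\gamma^3$, and Lemma 2(iii) gives

$$\mathbb E[\delta_r\mid\mathcal F_{r-1}]\le\min\{\Delta_k,\ C\gamma^{-3}w_1^2/s_r^2\}.$$

Since $H_r\le ks_r$ and $s_r$ grows at least geometrically, $\mathbb E[Z]=O(w_1)=o(\log n)$. Lemma 4 gives the required upper limit. The lower limit holds because the tests of stage 2 finish within the horizon for large $n$. ∎

## 4. Finite-time analysis

Two tasks remain. We must handle gaps too small to detect within the horizon, and we must bound $Z$ uniformly in the instance. Put $\psi_i=\infty$ for optimal arms, and define

$$\Psi_j=n\bar\Delta_j+\sum_{i>j}\psi_i,\qquad\ell=\max\{i:\Delta_i\le\sqrt{i/n}\}.$$

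If $r<\tau$ and $|\mathcal P_r|\ge\ell/2$, then $s_r<2n/\ell$ and so $\varepsilon_r\ge\Delta_\ell$. By induction,

$$|\mathcal P_r|\ge\ell/2\quad\text{for all }r\le\tau\text{ on }G_\ell.\tag{7}$$

**Lemma 7** $\mathbb E[V]\le C\Psi_\ell$.

**Proof** Lemma 6 handles the arms $i>\ell$. On $G_\ell$ we have $s_r\le2H_r/\ell$, so Eq. (3) and Lemma 3(iii) give $\sum_rU_{i,r}\le Cn/\ell$ for every arm. The same two facts give $\sum_{r,i}U_{i,r}\le Cn$ on every outcome. The arms $i\le\ell$ therefore contribute at most

$$Cn\bar\Delta_\ell+Cn\Delta_\ell\,\mathbb P(G_\ell^c)\le Cn\bar\Delta_\ell,$$

by Lemma 5 and $\Delta_\ell\le\ell\bar\Delta_\ell$. ∎

**Lemma 8** $\mathbb E[Z]\le C\Psi_\ell$.

**Proof** Let $p_r=|\mathcal P_r\setminus[\ell]|$. Since $H_r=\max_{u\le r}2^{r-u}|\mathcal P_u|s_u$, we have $H_r\le H_r'+H_r''$, where

$$H_r'=\min\{H_r,\ell s_r\},\qquad H_r''=\sum_{u\le r}2^{r-u}p_us_u.$$

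Lemma 2(iii) gives $\mathbb E[\delta_r\mid\mathcal F_{r-1}]\le2\varepsilon_r$. As $\varepsilon_r\le4^{u-r}\varepsilon_u$,

$$\mathbb E\sum_rH_r''\delta_r\le4\,\mathbb E\sum_up_us_u\varepsilon_u.$$

For $i\in\mathcal P_u\setminus[\ell]$, either $\varepsilon_u>\Delta_i$ or $s_u\varepsilon_u\le\Delta_{i,u}U_{i,u}+2Ds_u$. Hence

$$\mathbb E\sum_rH_r''\delta_r\le4\sum_{i>\ell}\mathbb E[W_i]+8\cdot514\,n\mathbb E[D].\tag{8}$$

For the other part, use $H_r'\delta_r\le2DH_r+H_r'\Delta_{c_r,r}$. The first terms total at most $2\cdot514\,nD$. When $|\mathcal P_r|\ge\ell/2$, Lemma 2(ii) gives

$$\mathbb E[H_r'\Delta_{c_r,r}\mid\mathcal F_{r-1}]\le2s_r\sum_{i\in\mathcal P_r}\Delta_{i,r},$$

so these stages contribute at most $2\mathbb E[V]$. By Eq. (7), smaller pools occur only on $G_\ell^c$. Separating $c_r\le\ell$ from $c_r>\ell$ bounds their total contribution by

$$\mathbb 1\{G_\ell^c\}\Big(514\,n\Delta_\ell+\ell\sum_{i>\ell}W_i\Big).$$

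This has expectation at most $C\Psi_\ell$ by Lemmas 5 and 6 and Cauchy–Schwarz.

Adding Eq. (8) and applying Lemmas 4, 6 and 7 gives

$$\mathbb E[Z]\le C\Psi_\ell+5140\,n\mathbb E[D]\le C\Psi_\ell+\tfrac12\mathbb E[Z].$$

Since $Z\le514n\Delta_k$ is bounded, we may rearrange. ∎

**Proof** [of the rest of Theorem 1] Lemmas 4, 7 and 8 give $\mathcal R_n(\mu)\le C\Psi_\ell$. Lemma 11 in Appendix B turns this into the main bound and parts (a) and (b). ∎

## 5. A lower bound

The sub-UCB property alone forces the number of batches in Theorem 1 when $k=n^{o(1)}$. As in Perchet et al. (2016) and Gao et al. (2019), the argument charges a long batch to an instance that the earlier data cannot identify. The transition in $k$ comes from examining two consecutive earlier batches.

**Theorem 9** *Fix $C_1,C_2$. There is a sequence $\eta_n\to0$ such that the following holds for all large $n$ and all $2\le k\le n$. If a strategy satisfies Eq. (1), then on the instance $\mu=0$, with probability at least $1-\eta_n$,*

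$$M\ge\frac{\log(n/k)-\log(n)/\lambda}{\log Q+6\log\lambda}-1.$$

All probabilities in this section are under $\mu=0$. Put $t_{-1}=0$, $t_r=n$ for $r\ge M$, and $u_r=\max\{t_r,k\}$. Let $\mathcal G_r$ be generated by the seed and the first $r$ batches, so that the plan for batch $r+1$ is $\mathcal G_r$-measurable.

Let $T_i(t)$ count the plays of arm $i$ by time $t$, and let $S_{i,s}$ be the sum of its first $s$ rewards. Write $e_i$ for the $i$th unit vector. The likelihood ratio of the instance $\Delta e_i$ on $\mathcal G_r$ is

$$L_{i,r}=\exp\left(\Delta S_{i,T_i(t_r)}-\Delta^2T_i(t_r)/2\right).$$

Say that $\Delta>0$ is *hidden at $r$* if

$$\Delta^2\le\frac k{\lambda^4}\min\left\{\frac1{u_{r-1}},\frac{\log k}{u_r}\right\}.\tag{9}$$

**Lemma 10** *Fix $\Delta>0$ and $r\ge0$, and let $n$ exceed a universal constant. Outside an event of probability at most $Ce^{-c\lambda^2}$, if $\Delta$ is hidden at $r$, then*

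$$\sum_iL_{i,r}-\max_iL_{i,r}\ge\frac k{10e^3}.$$

**Proof** For $r=0$ all ratios equal one. For $r\ge1$, define the $\mathcal G_{r-1}$-measurable set

$$I=\{i:L_{i,r-1}\ge e^{-2}\text{ and }\Delta^2T_i(t_r)\le8\lambda^{-4}\log k\}.$$

By the Gaussian maximal inequality, an arm has $\Delta S_{i,s}<-1$ for some $s\le8/(\lambda^4\Delta^2)$ with probability at most $e^{-\lambda^4/16}$. By Markov's inequality, fewer than $k/8$ arms do so, except with probability $8e^{-\lambda^4/16}$. Also, fewer than $k/8$ arms have $T_i(t_{r-1})>8u_{r-1}/k$, and fewer than $k/8$ have $T_i(t_r)>8u_r/k$.

If $\Delta$ is hidden, all the remaining arms belong to $I$. Then $|I|>5k/8$, so $I$ can be split by label into two groups of at least $k/5$ arms each.

Given $\mathcal G_{r-1}$, the factors $\xi_i=L_{i,r}/L_{i,r-1}$ are independent and lognormal with mean one. For $i\in I$, the variance of $\log\xi_i$ is at most $8\lambda^{-4}\log k$. Fix one group.

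**Case 1 ($\log k\le\lambda^2$)** Each $\xi_i$ is below $1/e$ with probability at most $e^{-\lambda^2/64}$. By Markov's inequality, the group average is at least $1/(2e)$, except with probability $2e^{-\lambda^2/64}$.

**Case 2 ($\log k>\lambda^2$)** Each $\xi_i$ has variance at most $\sqrt k$. By Chebyshev's inequality, the group average is at least $1/2$, except with probability $20/\sqrt k\le20e^{-\lambda^2/2}$.

Outside the exceptional events, both groups have $\sum L_{i,r}\ge k/(10e^3)$. Removing the largest term leaves one group intact. ∎

**Proof** [of Theorem 9] Let $\mathcal D=\{2^{-j}:0\le j\le\log_2n\}$. Let $E$ be the event that the conclusion of Lemma 10 holds for all $\Delta\in\mathcal D$ and $0\le r\le\log n$. Since $\log^2n=e^{2\lambda}$, a union bound gives $\mathbb P(E)\to1$.

Let $n_{i,r+1}$ count the plays of arm $i$ in batch $r+1$. A change of measure on each $\mathcal G_r$ gives

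$$\begin{aligned}\sum_i\mathcal R_n(\Delta e_i)&=\Delta\sum_{r\ge0}\mathbb E\sum_iL_{i,r}\,(t_{r+1}-t_r-n_{i,r+1})\\&\ge\Delta\sum_{r\ge0}\mathbb E\Big[(t_{r+1}-t_r)\Big(\sum_iL_{i,r}-\max_iL_{i,r}\Big)\Big].\end{aligned}$$

For $\Delta\le1$, Eq. (1) bounds the left side by $k^2(C_1+C_2\log n)/\Delta$. Multiply by $\Delta$ and sum over $\mathcal D$. For each $r\le\log n$, keep only the largest hidden $\Delta\in\mathcal D$, whose square is at least a quarter of the right side of Eq. (9).

Write $x_r=u_r/u_{r-1}$ and $\omega_r=(x_r-1)\min\{x_{r-1},\log k\}$. Since $t_{r+1}-t_r\ge u_{r+1}-u_r$, we obtain

$$\mathbb E\Big[\mathbb 1_E\sum_{1\le r\le\log n}\omega_r\Big]\le C'\lambda^4\log^2n,$$

where $C'$ depends only on $C_1,C_2$. So, with probability tending to one uniformly in $k$ and the strategy, the sum is at most $\lambda^5\log^2n$. Work on this event. We may assume $M\le\log n$, as otherwise the claim holds.

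Put $B=\lambda^6\log n$ and $\bar Q=\lambda^6Q$, so that $\bar Q^2\ge B$ and $\bar Q\ge B/\log k$. Then

$$x_r=1+\omega_r\max\left\{\frac1{x_{r-1}},\frac1{\log k}\right\}\le\left(1+\frac{\omega_r}B\right)\max\left\{\frac{\bar Q^2}{x_{r-1}},\bar Q\right\}.$$

The right side is also at least $\bar Q$. With $\phi(x)=\log_+(\bar Q/x)$, taking logarithms gives

$$\log x_r+\phi(x_r)\le\log\bar Q+\phi(x_{r-1})+\omega_r/B.$$

Sum over $r=1,\dots,M$, using $x_0=1$ and $\prod_rx_r=n/k$. The result is

$$\log(n/k)\le(M+1)\log\bar Q+\log(n)/\lambda.\qquad∎$$

## 6. Discussion

**Polynomially many arms** Theorem 1 holds for every $k\le n$. For $k=n^\alpha$ with fixed $0<\alpha<1$, the two bounds on the number of batches have the same order, but their ratio tends to $1-\alpha$. The leading constant in this range remains open.

**Easy instances** Once only one arm is active, all remaining plays can share a batch. With this convention, the proof of part (c) shows that TRIAGE uses four batches with probability tending to one on any fixed instance with a unique optimal arm.

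**Constants and horizon** The numerical constants were chosen to simplify the proofs, and the relative error in part (d) vanishes slowly. We make no claim about empirical performance. Like ADA-UCB, the strategy needs the horizon and the noise variance.

## Appendix A. Proof of Lemma 2

Since $e^{v/2}\ge8v$ for $v\ge16$, we have $v_j\ge8^{j-1}w$.

(i) For $2\le j\le J$ we have $v_j^2=e^{v_{j-1}}<m$, so $|\mathcal B_j|\le1+m/v_j^2\le2m/v_j^2$. Thus $|\mathcal B_j|n_j\le4^jms/(wv_j)$. The sum over $j\ge2$ is at most $4ms/w^2\le ms$.

(ii) Condition on $\mathcal B_j$ and take two of its arms with $\mu_i\ge\mu_{i'}$. If $i'$ advances, then $i$ advances after their noise averages are exchanged. These averages are exchangeable, so $i$ is at least as likely to advance as $i'$. The size of $\mathcal B_{j+1}$ is deterministic. By Chebyshev's sum inequality, the expected average of $f(\Delta_i)$ does not increase in heat $j$.

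(iii) In heat $j$, consider an arm whose true mean is more than $x\varepsilon2^{-j}$ below that of a fixed best arm of $\mathcal B_j$. It beats that arm with probability at most

$$\exp(-n_jx^2\varepsilon^24^{-j}/4)\le e^{-2v_jx^2}.$$

If the best true mean drops by more than $x\varepsilon2^{-j}$ in this heat, at least $|\mathcal B_j|e^{-v_j}$ such arms beat it. By Markov's inequality this has probability at most $e^{-v_jx^2}$. Sum over $j$.

(iv) A union bound over the last heat gives $2me^{-n_J\varepsilon^2/2}\le2me^{-18v_J}$. Now use $v_J\ge\max\{w,\log m\}$. ∎

## Appendix B. Technical results

**Proof** [of Lemma 3] Part (i) follows from the definitions and $12\log x+\sqrt x\le3x$ for $x\ge16$. Before stage $\tau$, successive values of $\Lambda_r$ differ by at least $\log2$. Hence $\sum_{r<\tau}\Lambda_r^{-2}\le\sum_{j\ge0}(16+j\log2)^{-2}\le1$.

For (iii), the case $\tau=1$ has $H_1=k=n$. Otherwise put $\mathcal P_0=\emptyset$. For $r<\tau$ we have $\mathcal P_{r+1}\subseteq\mathcal A_r\subseteq\mathcal P_r\cup\mathcal P_{r-1}$. The function $x(16+\log(n/x))^2$ is increasing on $(0,n]$, so

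$$|\mathcal P_{r+1}|s_{r+1}\le\Lambda_rH_r+\Lambda_{r-1}^2H_{r-1}\le2\Lambda_r^2H_r,$$

where the second summand is absent for $r=1$. It follows that

$$n\le H_\tau\le2\Lambda_{\tau-1}^2H_{\tau-1}\le512n,$$

which also forces $H_{\tau-1}\ge cn$. Both sums are now bounded using $H_r\le2^{r+1-\tau}n$ for $r<\tau$. ∎

**Lemma 11** *The following hold:*

*(i) $\Psi_\ell\le5\sqrt{kn}+\sum_i\Delta_i$.*

*(ii) $\Psi_\ell\le10\Psi_j$ for every $j\in[k]$.*

*(iii) $\Psi_\ell\le C\sum_{i:\Delta_i>0}(\Delta_i+\log(n)/\Delta_i)$.*

*(iv) $\Psi_\ell\le C\Psi^*(\mu)$.*

**Proof** For $i>\ell$ we have $\Delta_i>\sqrt{i/n}$. The inequality $1+2\log x\le2x$ then gives $\psi_i\le\Delta_i+2\sqrt{n/i}$. Together with $n\bar\Delta_\ell\le\sqrt{n\ell}$, this proves (i).

For (ii) with $j\le\ell$, use $n\Delta_i/\ell\le\psi_i$ for $j<i\le\ell$ to get $\Psi_\ell\le\Psi_j$. For $j>\ell$, we have $\bar\Delta_\ell\le\bar\Delta_j$ and

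$$n\bar\Delta_j\ge\frac{\sqrt n}j\sum_{\ell<i\le j}\sqrt i\ge\frac{\sqrt n\,(j-\ell)}{2\sqrt j}.$$

Therefore

$$\sum_{\ell<i\le j}\psi_i\le n\bar\Delta_j+\frac{4\sqrt n\,(j-\ell)}{\sqrt j}\le9n\bar\Delta_j.$$

For (iii), take $j$ in (ii) to be the number of optimal arms, and use $\psi_i\le2\Delta_i+(1+\log n)/\Delta_i$.

For (iv), let $j$ attain the minimum in $\Psi^*$, and put $h=\sum_{i>j}1/\Delta_i\le\Psi^*$. For $i>j$ we have $k_i\le i+\Delta_ih$. Every such arm falls under one of three cases.

- If $\Delta_ih\le i$, then $n\Delta_i^2/i\le2n\Delta_i^2/k_i$.
- If $\Delta_ih>i$ and $i\ge h^2/n$, then $n\Delta_i^2/i\le(n\Delta_i/h)^2\le(2n\Delta_i^2/k_i)^2$.
- If $i<h^2/n$, use $\log_+(n\Delta_i^2/i)/\Delta_i\le\sqrt{n/i}$. These terms sum to at most $2h$.

Since $\overline{\log}(x)\ge\max\{1,\log x\}$, we obtain $\Psi_j\le C\Psi^*$. Apply (ii). ∎

## Appendix C. History

Table 1 lists the closest strategies. Some were analysed for bounded rewards or bounded gaps, and a dash means that no claim is made here. Other refinements of optimal bandit guarantees concern nonparametric rewards (Garivier et al., 2022), the distribution of the regret (Lee and Oh, 2026) and a known number of optimal arms (Ji et al., 2026).

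| Strategy | Sub-UCB | Asy. opt. | Minimax ratio | Batches |
|---|---|---|---|---|
| Auer and Ortner (2010) | yes | no | $\sqrt{\log k}$ | $O(\log n)$ |
| Perchet et al. (2016), geometric grid, $k=2$ | yes | – | – | $O(\log n)$ |
| ADA-UCB, Lattimore (2018) | yes | yes | 1 | up to $n$ |
| Esfandiari et al. (2021) | yes | – | $\sqrt{\log n}$ | $O(\log n)$ |
| Jin et al. (2021) | – | yes | – | $O(1)$ expected, for fixed $\mu$ |
| TRIAGE | yes | yes | 1 | $(1+o(1))\log n/\log Q$ |

Table 1: Regret guarantees and numbers of batches. Minimax ratios are given up to constant factors.
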